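# Horizontal mixed decomposition can be exponentially faster than any alternation of prices and budgets

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Problem formulation
3. A mixed solution strategy
4. Alternation of pure sessions
5. The number of sessions for a menu of splits
6. Splits chosen resource by resource
7. Economic interpretation
8. Conclusion

References; Appendices A, B, C

## Abstract

In horizontal mixed decomposition, some common resources of a block-angular linear program are priced while the others are budgeted. We prove that doing both at once can reduce the number of planning sessions exponentially.

Consider programs of packing type with $m$ resources and $n$ divisions. Suppose that demand for each priced resource is at most a constant times its supply, and that the budgeted resources are worth at most a constant times the optimal profit. Then $O(\log mn)$ mixed sessions reach any fixed relative accuracy. On this class, deterministic procedures that alternate freely between pure price and pure budget sessions need $\Omega(m)$ sessions in the worst case. Randomized ones need at least $m^{1/5-o(1)}$.

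More generally, let the resources form a fixed number of sufficiently large categories, with demand and value bounds above a suitable constant. For every menu of splits of these categories that includes pure budgeting, we determine the worst-case number of sessions at fixed accuracy up to a logarithmic factor. A single fixed split attains it.

## 1. Introduction

A central unit can coordinate divisions by prices (Dantzig and Wolfe (1960)) or by budgets (Benders (1962), Kornai and Lipták (1965)). The two can be combined in two ways. Cross decomposition (Van Roy (1983)) alternates price sessions with budget sessions. Horizontal mixed decomposition (Obel (1978), Meijboom (1985)) prices some resources and budgets the others within one session.

Meijboom (1985) formulated the master problems of the mixed method and proved convergence under boundedness assumptions. Burton and Obel (1980) compared price, budget and mixed approaches by simulation. We ask whether simultaneous use provably saves sessions, even against the best alternating procedure, and which resources should then be priced.

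The closest complexity results treat one instrument at a time. For fixed accuracy, and up to logarithmic factors, Grigoriadis and Khachiyan (1996) show that price-directive methods need $m$ sessions, and that $n$ suffice if each block is restricted by the total supply. Plotkin, Shmoys and Tardos (1995) bound the number of price sessions by the width, the largest ratio of demand to supply. Klein and Young (2015) give matching lower bounds for Dantzig-Wolfe-type methods. A budget session is a subgradient query, for which lower bounds go back to Nemirovski and Yudin (1983).

These lower bounds do not cover alternation, since one kind of session may disclose what the other conceals. Our main contribution is a construction that resists both kinds together and still yields to mixed sessions. We know of no earlier separation of this type.

Two ingredients are borrowed. The upper bound uses the standard multiplicative weights analysis (Plotkin, Shmoys and Tardos (1995), Freund and Schapire (1999)). The device of a random chain that discloses one link per round is due to Nemirovski (1994); Woodworth and Srebro (2016) use such chains against proximal oracles.

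Section 2 describes the model, and section 3 gives the mixed procedure. A linear lower bound for deterministic alternation (section 4) is followed by the general bound for randomized procedures (section 5). Section 6 shows that mixing is not fast on all problems. Section 7 interprets the results.

## 2. Problem formulation

We consider problems

$$
\text{Maximize } \sum_{j=1}^n c_jx_j \quad\text{s.t.}\quad \sum_{j=1}^n R_jx_j\le \mathbf 1,\qquad x_j\in X_j\quad (j=1,\dots,n). \tag{2.1}
$$

Units are chosen so that each of the $m$ common resources has supply 1. The problem is of *packing type*: each $X_j$ is a polytope containing 0, and $R_jx_j\ge0$ on $X_j$. Its optimal value OPT is positive. The central unit does not know the sets $X_j$.

A *split* divides the resources into priced and budgeted ones. Let $A_j$ and $B_j$ be the corresponding rows of $R_j$. A *query* to division $j$ consists of a split, prices $\pi\ge0$ and budgets $y_j\ge0$. As in Meijboom (1985), the division solves

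$$
\Phi_j(y_j,\pi):=\max\{(c_j-\pi A_j)x_j \mid B_jx_j\le y_j,\ x_j\in X_j\}. \tag{2.2}
$$

It reports this value, the demand $A_jx_j$ of an optimal solution, and optimal multipliers $u_j\ge0$ of the budget constraints. The optimal multipliers are exactly the vectors with

$$
\Phi_j(y',\pi)\le\Phi_j(y_j,\pi)+u_j(y'-y_j)\quad\text{for all } y'\ge0. \tag{2.3}
$$

If several reports are correct, a procedure must cope with any of them. A query is *pure* if it prices all resources or budgets all resources.

In a *session* each division answers one query, chosen on the basis of earlier sessions. A *procedure* ends by allocating nonnegative vectors $\bar y_j\in\mathbb R^m$ with $\sum_j\bar y_j\le\mathbf 1$. Its *yield* is

$$
\sum_j\max\{c_jx_j\mid R_jx_j\le\bar y_j,\ x_j\in X_j\}.
$$

In our lower bounds the central unit has unlimited computing power. Splits and prices may differ between divisions, and trial budgets need not respect the supply.

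Two kinds of prior knowledge will matter.

- A number $\rho$ is a *demand bound* for resource $i$ if $\sum_j(R_jx_j)_i\le\rho$ for all choices of $x_j\in X_j$.
- A number $\bar u_i\ge0$ is a *value bound* for resource $i$ if giving up the resource costs at most $\bar u_i$ per unit. That is, for all $j$, $x\in X_j$ and $0\le\theta\le(R_jx)_i$ there is $x'\in X_j$ with $R_jx'\le R_jx-\theta\mathbf e_i$ and $c_jx'\ge c_jx-\bar u_i\theta$. Here $\mathbf e_i$ is the unit vector.

For example, the price at which divisions can buy a resource outside the firm is a value bound.

Let the resources be partitioned into $k$ *categories*. Given numbers $\rho_g,\sigma_g\ge1$, the class $\mathcal C(\rho_1,\dots,\rho_k;\sigma_1,\dots,\sigma_k)$ consists of the problems in which, for each category $g$,

- $\rho_g$ is a demand bound for all its resources, and
- its resources have value bounds that add up to at most $\sigma_g\,\mathrm{OPT}$.

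The central unit knows the categories and the numbers $\rho_g,\sigma_g,\bar u_i$.

## 3. A mixed solution strategy

Fix a split. Let $\rho\ge1$ be a demand bound for the priced resources, and let the budgeted resources have value bounds with $\sum_i\bar u_i\le\sigma\,\mathrm{OPT}$. No other bounds are needed in this section.

For session $t$, with divisional solutions $x_j^t$, put

$$
q^t:=\sum_jA_jx_j^t,\qquad f^t:=\sum_j\Phi_j(y_j^t,\pi^t)+\pi^t\mathbf 1,\qquad C^t:=\sum_jc_jx_j^t=f^t+\pi^t(q^t-\mathbf 1).
$$

After $r$ sessions, Meijboom's relaxed primal master has the value

$$
w_r:=\max\Big\{\min_{1\le t\le r}\Big[f^t+\sum_ju_j^t(y_j-y_j^t)\Big]\ \Big|\ y_j\ge0,\ \sum_jy_j\le\mathbf 1\Big\}. \tag{3.1}
$$

Substituting the resource use of an optimal solution and applying (2.3) shows that $w_r\ge\mathrm{OPT}$.

Let $\bar q$, $\bar C$, $\bar x_j$ be the averages over $t=1,\dots,r$. Let $\kappa$ be the maximum of 1 and the components of $\bar q$. If the trial budgets respect the supply, the plans $\bar x_j/\kappa$ are globally feasible and have value $v_r:=\bar C/\kappa$. The central unit secures this yield by giving division $j$ the amounts $A_j\bar x_j/\kappa$ and its average budget.

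*Summary of algorithm* (with $0<\varepsilon<1$, $\eta:=\varepsilon/5$ and $0/0:=0$):

**Step 0.** Hold a preliminary session with zero prices and all budgets $1/n$. Let $C^0$ be the total profit. Set $\pi_i^1:=C^0/(\rho m)$, $y_{ji}^1:=1/n$ and $r:=1$.

**Step 1.** Hold session $r$ with prices $\pi^r$ and budgets $y_j^r$.

**Step 2.** If $v_r\ge(1-\varepsilon)w_r$, stop.

**Step 3.** Put
$$
\pi_i^{r+1}:=\pi_i^r\Big(1+\eta\,\frac{q_i^r-1}{\rho}\Big),\qquad
y_{ji}^{r+1}:=\frac{y_{ji}^r(1+\eta u_{ji}^r/\bar u_i)}{\sum_{j'}y_{j'i}^r(1+\eta u_{j'i}^r/\bar u_i)}.
$$
Increase $r$ by one and go to step 1.

All divisions face the same prices, and the budgets add up to the supply in every session.

**Theorem 1.** *The algorithm stops, with yield at least $(1-\varepsilon)\mathrm{OPT}$, no later than the first $r$ with*
$$
r\ge25\,\varepsilon^{-2}\big(\rho+\rho\ln(\rho^2mn)+\sigma\ln n\big).
$$

Proof: see Appendix A.

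## 4. Alternation of pure sessions

Take two divisions and two categories of $p=m/2$ resources each, with

$$
\rho_1=2,\quad\sigma_1=p,\qquad\rho_2=p,\quad\sigma_2=1. \tag{4.1}
$$

If category 1 is priced and category 2 is budgeted, theorem 1 gives $O(\varepsilon^{-2}\log m)$ sessions for the whole class.

**Theorem 2.** *Every deterministic procedure that uses pure queries and at most $m/16-1$ sessions has yield below $\frac23\mathrm{OPT}$ on some problem of the class (4.1), for some correct reports.*

Proof: Call the resources $i$ of category 1 *inputs* and the resources $h$ of category 2 *substitutes*. The only unknown is a linear order $\prec$ on all resources.

Division 1 has variables $\varphi,s_i,x_h\in[0,1]$ and profit $\varphi$. It uses $s_i$ units of input $i$ and $p\,x_h$ units of substitute $h$. Its constraints are

$$
\varphi\le s_i+\sum_{h\prec i}x_h\quad\text{for every input } i. \tag{4.2}
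$$

Division 2 uses up to one unit of each input and earns $1/p$ per unit. Then $\mathrm{OPT}\ge1$, and $\bar u_i=1$, $\bar u_h=1/p$ are value bounds. So the problem belongs to the class.

We build the order from the front, ranking one resource in each session. Each report of division 1 will be correct for every completion of the order.

*Price query.* Rank the cheapest unranked substitute $h^*$ next. The level of any later substitute can be transferred to $x_{h^*}$, truncating at 1. This preserves (4.2) and does not raise the payment. So some optimal solution uses no unranked substitute. With those variables fixed at zero, the subproblem does not depend on the completion. Report one of its optimal solutions.

*Budget query $y$.* Rank next the unranked input $i^*$ with the smallest budget. The profit is

$$
\min\Big\{1,\ \min_i\Big(y_i+\frac1p\sum_{h\prec i}y_h\Big)\Big\}.
$$

The term of any later input is at least that of $i^*$. Hence the minimum is attained by the constant or by the term of a ranked input. Report its value and its gradient, which satisfies (2.3).

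Suppose the procedure ends after $r\le p/8-1$ sessions. Rank next the unranked input of which division 1 receives the least, say $\theta$ units. Let all remaining substitutes follow, and then all remaining inputs.

Division 1 earns at most $\theta+r/p$, and division 2 at most $1-\theta(p-r)/p$. The yield is therefore at most $1+2r/p<5/4$. However, division 1 can earn 1 by taking $x_h=1/p$ for all $h$, and $s_i=1$ for the inputs among the first $r+1$ resources. Thus $\mathrm{OPT}\ge2-(r+1)/p\ge15/8$. ∎

This proof uses determinism and the freedom to break ties. It also lets one division demand far more than the firm owns. The next theorem removes all three features.

## 5. The number of sessions for a menu of splits

In this section a split is a set $S$ of budgeted categories, and a *menu* $\mathcal S$ is a collection of splits. Define

$$
W(S):=\max\big(\{\rho_g\mid g\notin S\}\cup\{\sigma_g\mid g\in S\}\big),\qquad W(\mathcal S):=\min_{S\in\mathcal S}W(S).
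$$

We now allow up to $Q\ge n$ queries per session, distributed over the divisions at will.

**Theorem 3.** *For every $k$ and $0<\alpha<1$ there is a constant $c$ with the following property. Suppose that*

- *all $\rho_g,\sigma_g$ are at least $c$, and $Q\ge n\ge c$;*
- *the menu $\mathcal S$ contains the pure budget split;*
- *each category has at least $cW^5\ln(QW)$ resources, where $W:=W(\mathcal S)$.*

*Let a randomized procedure use splits from $\mathcal S$ and at most $W/c$ sessions. Then there is a problem in $\mathcal C(\rho_1,\dots,\rho_k;\sigma_1,\dots,\sigma_k)$ on which its yield is below $\alpha\,\mathrm{OPT}$ with probability at least $9/10$.*

*This holds even if each query is answered with the complete sets of optimal primal and dual solutions. If $n\ge W$, the problem can be chosen so that no single division can use more than the supply of any resource.*

Proof: see Appendix B.

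The proof replaces each link of the chain (4.2) by a large random set of resources. It adds one constraint that involves all inputs equally, and one activity that uses all substitutes equally. These serve as benchmarks for the undisclosed links. If the inputs are budgeted, the division cannot concentrate its demand on the next link. If the substitutes are priced, it gains almost nothing by doing so. In both cases the later links have no effect on the report.

Theorem 1, applied to the best split of the menu, has $\rho\le W$ and $\sigma\le kW$. This gives the following result.

**Corollary.** *Fix $k$ and $\varepsilon$. Under the assumptions of theorem 3 with $\alpha=1-\varepsilon$, the worst-case number of sessions needed for yield $(1-\varepsilon)\mathrm{OPT}$ with probability at least $1/2$ lies between $\Omega(W)$ and $O(W\log(mnW))$. The upper bound is attained deterministically, with one fixed split and one query per division per session.*

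So switching between splits gains at most a logarithmic factor. For the two principal menus the corollary gives:

| Menu | $W$ |
|---|---|
| pure prices and pure budgets, alternated at will | $\min\{\max_g\rho_g,\ \max_g\sigma_g\}$ |
| all splits of the categories | $\max_g\min\{\rho_g,\sigma_g\}$ |

In particular, take $k=2$, $\rho_1=\sigma_2=c$ and $\rho_2=\sigma_1=n=Q=W$, with categories of the smallest permitted size. Mixed sessions reach any fixed accuracy in $O(\log m)$ sessions. Randomized alternation needs $\Omega((m/\log m)^{1/5})$ sessions even to secure the fraction $\alpha$ of the optimum.

## 6. Splits chosen resource by resource

One may hope that finer splits, adapted to the reports, make the demand and value bounds unnecessary. For deterministic procedures this is not so.

**Theorem 4.** *Let $M:=\lfloor\sqrt{m/2}\rfloor$. Every deterministic procedure that uses arbitrary splits of the $m$ resources and at most $M/8-1$ sessions has yield below $\frac23\mathrm{OPT}$ on some problem (2.1) with two divisions, for some correct reports.*

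Proof: see Appendix C.

## 7. Economic interpretation

The number $\rho_g$ measures how strongly quantities can react to a wrong price. It is large for a group of interchangeable services: if one is slightly underpriced, all demand moves to it. The report then says much about that service and little about the others.

The number $\sigma_g$ measures how strongly valuations can react to a wrong budget. It is large for a group of indispensable capacities. The report names the tightest bottleneck and assigns no value to the rest.

A firm with resources of both kinds may learn slowly from prices and slowly from budgets. Alternation does not repair this. In a price session the division escapes to another cheap substitute, so its bottlenecks stay hidden. In a budget session it stops at another bottleneck, so its substitutes stay hidden. A mixed session limits the substitutes and lets the division buy its way through the bottlenecks.

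The corollary gives a design rule: price category $g$ if $\rho_g\le\sigma_g$, and budget it otherwise. Under its assumptions, revising this choice during the planning process can save only a logarithmic factor in the worst case. The rule resembles the comparison of slopes in Weitzman (1974). His criterion is the welfare loss from a single signal under uncertainty, whereas ours is the length of the planning process.

## 8. Conclusion

Mixed coordination was proposed largely because it resembles the practice of organizations. We have shown that on some classes of packing problems it is also exponentially faster than every procedure built from pure sessions. For menus of splits along categories, the number of sessions is determined up to a logarithmic factor under the assumptions of theorem 3.

The results concern the worst case. Theorem 1 uses Meijboom's subproblems, reports and upper bound, but a different rule for updating prices and budgets. We make no claim about the speed of his original rule. We also do not know the best exponents of $m$ in the randomized separation and in theorem 4.

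## Appendix A. Proof of theorem 1

Suppose the algorithm reaches a session $r$ that satisfies the stated inequality.

*Prices.* In every session the plans $x_j^t/\rho$ are feasible for (2.1), so $C^t\le\rho\,\mathrm{OPT}$. An optimal solution divided by $n$ fits the preliminary budgets, so $C^0\ge\mathrm{OPT}/n$. Hence the price total $\Pi^t:=\pi^t\mathbf 1$ satisfies $\Pi^1\le\mathrm{OPT}$, and $\pi_i^1\ge\mathrm{OPT}/(\rho mn)$. The update gives

$$
\Pi^{t+1}=\Pi^t+\frac\eta\rho\,(\pi^tq^t-\Pi^t). \tag{A1}
$$

Since $\Phi_j\ge0$, we have $\pi^tq^t\le C^t\le\rho\,\mathrm{OPT}$. By induction $\Pi^t\le\rho\,\mathrm{OPT}$.

Use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, together with $(q_i^t-1)^2\le\rho(q_i^t+1)$. This gives

$$
\ln(\rho^2mn)\ge\ln\frac{\pi_i^{r+1}}{\pi_i^1}\ge\frac{\eta r}{\rho}\big((1-\eta)\bar q_i-1-\eta\big).
$$

By the choice of $r$, it follows that $\kappa\le(1+2\eta)/(1-\eta)$. Summing (A1) also yields

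$$
\sum_tf^t=\sum_tC^t-\frac\rho\eta(\Pi^{r+1}-\Pi^1)\le r\bar C+\frac\rho\eta\,\mathrm{OPT}. \tag{A2}
$$

*Budgets.* Reducing $y_{ji}^t$ to zero lowers $\Phi_j$ by at most $\bar u_iy_{ji}^t$, and by (2.3) it lowers $\Phi_j$ by at least $u_{ji}^ty_{ji}^t$. Budgets are positive, so $g_{ji}^t:=u_{ji}^t/\bar u_i$ lies in $[0,1]$. From $y_{ji}^{r+1}\le1$ we obtain

$$
(\eta-\eta^2)\sum_tg_{ji}^t\le\sum_t\ln(1+\eta g_{ji}^t)\le\ln n+\eta\sum_t\sum_{j'}y_{j'i}^tg_{j'i}^t .
$$

Let $y$ attain (3.1). Multiply by $\bar u_iy_{ji}/\eta$ and sum over $j$ and $i$:

$$
(1-\eta)\sum_{t,j}u_j^ty_j\le\sum_{t,j}u_j^ty_j^t+\frac{\sigma\ln n}{\eta}\,\mathrm{OPT}.
$$

Taking $y'=0$ in (2.3) shows that $\sum_ju_j^ty_j^t\le f^t$. Bounding the minimum in (3.1) by the average, we find

$$
(1-\eta)rw_r\le(1-\eta)\sum_tf^t+\eta\sum_{t,j}u_j^ty_j^t+\frac{\sigma\ln n}{\eta}\mathrm{OPT}\le\sum_tf^t+\frac{\sigma\ln n}{\eta}\mathrm{OPT}.
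$$

With (A2) and the choice of $r$, this gives $\bar C\ge(1-\eta)w_r-\eta\,\mathrm{OPT}\ge(1-2\eta)w_r$. Therefore

$$
v_r\ge\frac{(1-2\eta)(1-\eta)}{1+2\eta}\,w_r\ge(1-5\eta)w_r,
$$

and the test in step 2 succeeds. ∎

## Appendix B. Proof of theorem 3

### B.1 The random problem

Put

$$
J:=\Big\lceil\frac{5(k+3)}{\alpha}\Big\rceil,\quad c:=13kJ^2,\quad T:=\Big\lfloor\frac W{4kJ^2}\Big\rfloor,\quad L:=2kJ^2T,
$$
$$
\delta:=\frac1{JT},\quad\gamma:=\frac\delta{200L},\quad\tau:=\lceil\ln(10kQT)\rceil,\quad N:=\frac\tau{\gamma^2}.
$$

Then $J\ge20$, $2L\le W$ and $T-1\ge W/c$. Moreover $1/\gamma$ is an integer not exceeding $200L^2$, and $\tau\le2\ln(QW)$. Hence $2LN\le cW^5\ln(QW)$.

Let $G_\sigma:=\{g\mid\sigma_g\ge W\}$ and $G_\rho:=\{g\mid\rho_g\ge W\}$. Every split of the menu budgets a category in $G_\sigma$ or prices a category in $G_\rho$. The pure budget split shows that $G_\sigma$ is not empty.

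In each category $g\in G_\sigma$ choose a set $I_g$ of $LN$ inputs. In each $g\in G_\rho$ choose a set $H_g$ of $LN$ substitutes, disjoint from the inputs. The other resources are unused and have value bound 0.

Divide each of these sets into $N$ cells of size $L$. A *transversal* contains one uniformly and independently chosen element of each cell. Write $v[Z]$ for the mean of a vector $v$ over a set $Z$. For a transversal $Z$ of a set $Y$, put $\operatorname{dev}(v,Z):=v[Z]-v[Y]$.

If $v$ has entries in $[0,1]$ and is independent of $Z$, Hoeffding (1963) gives, for $x>0$ and either sign,

$$
\Pr\{\pm\operatorname{dev}(v,Z)>x\}\le e^{-2Nx^2}. \tag{B1}
$$

Changing each entry of $v$ by at most $x$ changes the deviation by at most $2x$.

There are $J$ *types*. Each type has its own independent transversals $I_{lg}$ of $I_g$ and $H_{lg}$ of $H_g$, for the *levels* $l=1,\dots,T$. A type has the nonnegative variables

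- $\varphi$ and $e$;
- $x_{lg}$ for $l\le T$ and $g\in G_\rho$;
- $s_i$ for each input, and $d_h,z_h$ for each substitute.

It uses $s_i$ units of input $i$ and $d_h/J$ units of substitute $h$. The variable $z_h$ is an outside purchase. Write

$$
\bar s:=\sum_{g\in G_\sigma}s[I_g],\qquad\xi_l:=\sum_{l'\le l}\ \sum_{g\in G_\rho}x_{l'g}.
$$

The constraints are

$$
\varphi\le\bar s+\xi_T+e, \tag{B2}
$$
$$
\varphi\le\bar s+\operatorname{dev}(s,I_{lg})+\xi_l+l\delta\qquad(l\le T,\ g\in G_\sigma), \tag{B3}
$$
$$
d_h+z_h\ge e+\xi_T-\sum_lx_{lg}+L\sum_{l:\,h\in H_{lg}}x_{lg}\qquad(g\in G_\rho,\ h\in H_g), \tag{B4}
$$

together with $\varphi,s_i\le1$, $d_h,z_h\le2L$ and $e+\xi_T\le2$. All net coefficients on the right of (B2)-(B4) are nonnegative. The right side of (B4) lies between $e$ and $L(e+\xi_T)$.

Let $\psi$ be the continuous function with $\psi(0)=0$ and slope $\min\{1,a\gamma\}$ on $((a-1)\gamma,a\gamma)$, for $a=1,2,\dots$ The profit of a type is

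$$
\varphi-\tfrac12e-(\tfrac12+4\gamma)\xi_T-\frac1{LN}\Big(\sum_i\tfrac14\psi(s_i)+\sum_h\delta\,\psi(z_h/\delta)\Big).
$$

Since $\psi$ is convex with finitely many pieces, bounded auxiliary variables turn this into a linear program of packing type.

Distribute the $n$ divisions as evenly as possible over the types. If a type has $n'$ divisions, each has the feasible set of the type multiplied by $1/n'$. A query to a division amounts to a query to its type with rescaled budgets. Together, these divisions earn at most what the type earns from their combined allocation. If $n\ge W$, then $n'\ge2L/J$, so no division can use more than one unit of a resource.

### B.2 The truncated subproblem

Fix a query to a type and a level $t\ge1$. The *subproblem truncated at $t$* arises by deleting the rows (B3) and the variables $x_{lg}$ with $l>t$.

For priced resources put $P_i:=LN\pi_i$ and $P_h:=LN\pi_h/J$. For budgeted resources put $P_i:=0$ and $P_h:=0$. Let $b_i:=\min\{1,y_i\}$ if input $i$ is budgeted, and $b_i:=1$ otherwise. Let $\operatorname{clip}_i$ be the projection onto $[0,b_i]$.

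Consider any optimal primal solution and any optimal dual solution of the truncated subproblem. Denote the multipliers of (B2), (B3), (B4) by $\lambda_0$, $\lambda_{lg}$, $\nu_h/(LN)$. The primal solution maximizes the Lagrangian of these rows over the remaining constraints. This has the following consequences.

**(a)** We have $e+\xi_t\le1$. Otherwise we could profitably decrease $e$ or, if $e=0$, a positive $x_{lg}$ of highest level, since the rows (B2), (B3) containing that variable are slack. Hence the right side of (B4) is at most $L$. Purchases are costly, so also $z_h\le L$.

**(b)** For $i\in I_g$, the value $s_i$ maximizes $(\Lambda_i-P_i)s-\frac14\psi(s)$ on $[0,b_i]$, where

$$
\Lambda_i:=\lambda_0+\sum_{l\le t}\sum_{g'\ne g}\lambda_{lg'}+L\sum_{l\le t:\,i\in I_{lg}}\lambda_{lg}.
$$

The one-sided slopes of $\psi$ at $s\in[0,1]$ lie in $[s,s+\gamma]$. Therefore

$$
0\le\operatorname{clip}_i\big(4(\Lambda_i-P_i)\big)-s_i\le\gamma. \tag{B5}
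$$

By fixing the dual solution, we see that any two optimal values of $s_i$ differ by at most $\gamma$.

**(c)** As $z_h<2L$, the multiplier $\nu_h$ lies between the left and right slopes of $\psi$ at $z_h/\delta$, the left slope at 0 being taken as 0. Thus $\nu_h\in[0,1]$. By fixing the primal solution, we see that any two optimal values of $\nu_h$ differ by at most $\gamma$.

**(d)** If $h$ is priced and $e>\delta$, then $\nu_h=\min\{P_h,1\}$. Indeed, $\nu_h>P_h$ would force $d_h=2L$, making (B4) slack and $\nu_h=0$. And $\nu_h<\min\{P_h,1\}$ would force $d_h=0$ and $z_h\le\delta$, violating (B4).

**(e)** By (a), the reduced profit

$$
\beta:=\lambda_0-\tfrac12-\sum_{g\in G_\rho}\nu[H_g]
$$

of $e$ is nonpositive, and it is zero if $e>0$. The reduced profit of $x_{lg}$ is

$$
\beta+\sum_{l\le l'\le t}\ \sum_{g'\in G_\sigma}\lambda_{l'g'}-4\gamma-\operatorname{dev}(\nu,H_{lg}). \tag{B6}
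$$

It is nonpositive for $l\le t$. For a deleted variable the same formula applies, with an empty sum.

### B.3 A fictitious run

Fix the random choices of the procedure. In the *fictitious run*, each query of session $t\le T-1$ is answered with the value and the optimal solution sets of the subproblem truncated at $t$. Deleted variables and multipliers are reported as zero. If this produces an impossible history, let the procedure continue in any admissible way.

In this run, the queries of session $t$ depend only on levels below $t$. The final allocation depends only on levels below $T$.

For each query of session $t$, select optimal vectors $\hat s,\hat\nu$ of the truncated subproblem, using only levels up to $t$. We impose three conditions on the transversals of the queried type, for all relevant $g$.

1. For $l>t$, we have $|\operatorname{dev}(\hat s,I_{lg})|\le\gamma$ and $|\operatorname{dev}(\hat\nu,H_{lg})|\le\gamma$.
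2. We have $|\operatorname{dev}(b,I_{tg})|\le\gamma$ and $|\operatorname{dev}(\min\{P,1\},H_{tg})|\le\gamma$.
3. Whenever $\mu_0,\dots,\mu_{t-1}$ are multiples of $\gamma/T$ in $[0,L]$, we have $\operatorname{dev}(s^\mu,I_{tg})\le\delta/4$, where
$$
s_i^\mu:=\operatorname{clip}_i\Big(4\Big(\mu_0+\sum_{1\le l<t:\,i\in I_{lg}}\mu_l-P_i\Big)\Big).
$$

We impose two further conditions on each type.

4. Its combined final allocation $\bar y$ satisfies $|\operatorname{dev}(\bar y,I_{Tg})|\le\gamma$ for all $g\in G_\sigma$.
5. If $\chi$ is the indicator of the inputs that occur in transversals of other types, then $|\operatorname{dev}(\chi,I_{lg})|\le\gamma$ for all $l$ and $g\in G_\sigma$.

In each condition the vector has entries in $[0,1]$ and is independent of the transversal. By (B1), each inequality in conditions 1, 2, 4, 5 fails with probability at most $2e^{-2\tau}$.

In condition 3 there are at most $(LT/\gamma+1)^T\le e^{5L^2}$ vectors $\mu$. Each fails with probability at most $e^{-N\delta^2/8}=e^{-5000L^2\tau}$. So for one query and one $g$, this condition also fails with probability at most $2e^{-2\tau}$.

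There are at most $3kT$ such events per query, and at most $2kJT$ others. That makes at most $5kQT^2$ in total. By the choice of $\tau$, all conditions hold with probability at least $9/10$. Assume from now on that they do.

### B.4 The fictitious run is the real run

Take a query of session $t$, and any optimal primal and dual solutions of its truncated subproblem. By (b), (c) and condition 1,

$$
|\operatorname{dev}(s,I_{lg})|\le3\gamma,\qquad|\operatorname{dev}(\nu,H_{lg})|\le3\gamma\qquad(l>t). \tag{B7}
$$

By (B6), every deleted variable has reduced profit at most $-\gamma$. We claim also that

$$
\varphi\le\bar s+\xi_t+(t+\tfrac12)\delta. \tag{B8}
$$

If $e\le\delta$, this follows from (B2). So let $e>\delta$. Then $\beta=0$ and $\lambda_0\ge\frac12$. By (B3), it suffices to find $g\in G_\sigma$ with $\operatorname{dev}(s,I_{tg})\le\delta/2$.

*Case 1: a category $g\in G_\sigma$ is budgeted.* For $i\in I_g$ we have $4(\Lambda_i-P_i)\ge2$. So (B5) gives $|s_i-b_i|\le\gamma$. By condition 2, $\operatorname{dev}(s,I_{tg})\le3\gamma\le\delta/2$.

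*Case 2: a category $g'\in G_\rho$ is priced.* By (d) and condition 2, $\operatorname{dev}(\nu,H_{tg'})\le\gamma$. Choose any $g\in G_\sigma$. Formula (B6) for $x_{tg'}$ gives $\lambda_{tg}\le5\gamma$.

Since $\lambda_0>0$, row (B2) is tight and $\varphi\ge e>0$. Optimality in $\varphi$ then shows that all multipliers $\lambda$ add up to at most 1. Round the numbers

$$
\lambda_0+\sum_{l\le t}\sum_{g''\ne g}\lambda_{lg''},\quad L\lambda_{1g},\ \dots,\ L\lambda_{t-1,g}
$$

down to multiples $\mu_0,\dots,\mu_{t-1}$ of $\gamma/T$. This rounding, together with the omission of $L\lambda_{tg}$, changes $\Lambda_i$ by at most $\gamma+5L\gamma$. By (B5),

$$
|s_i-s_i^\mu|\le5\gamma+20L\gamma\le\delta/8\qquad(i\in I_g).
$$

Condition 3 now gives $\operatorname{dev}(s,I_{tg})\le\delta/2$. This proves (B8).

As $3\gamma<\delta/2$, it follows from (B7) and (B8) that every deleted row holds strictly. Hence every optimal primal-dual pair of the truncated subproblem, extended by zeros, is feasible and optimal for the full subproblem.

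Conversely, by the strict inequalities and complementary slackness, the deleted variables and multipliers vanish in all optimal solutions of the full subproblem. Those solutions are therefore optimal for the truncated one.

So the optimal sets coincide. By induction on $t$, the real run equals the fictitious run.

### B.5 Optimum and yield

*The optimum.* Let each type take $s_i=1$ for the inputs that occur in its own transversals and in those of no other type. Let it take $\varphi=e=d_h=\frac34$, and set its other variables to zero. By condition 5,

$$
s[I_{lg}]\ge1-JT/L-\gamma\ge\tfrac34 .
$$

So the plan satisfies (B2)-(B4), and the types together respect the supply. Each earns at least $\frac38-kT/(4L)\ge\frac14$. Thus $\mathrm{OPT}\ge J/4$.

*Membership of the class.* Total demand is at most $J\le c$ for an input and at most $2L\le W$ for a substitute.

A loss of input can be absorbed by lowering $\varphi$, which gives the value bound $1/N$. A loss of substitute can be replaced by raising $z_h$, up to at most $2L$, which gives the value bound $J/(LN)$. Neither bound depends on the transversals.

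In a category outside $G_\sigma$, the value bounds add up to at most $J\le c\,\mathrm{OPT}$. In a category of $G_\sigma$, they add up to at most $L+J\le W\le\sigma_g\mathrm{OPT}$. So the problem belongs to the class.

*The yield.* Consider any plan of a type within its final allocation $\bar y$. A row (B3) of level $T$ and condition 4 give

$$
\varphi\le\sum_{g\in G_\sigma}\bar y[I_g]+\gamma+\xi_T+T\delta.
$$

For $g\in G_\rho$, sum (B4) over the at most $TN$ elements of $\bigcup_lH_{lg}$. Using $d_h\le J$ and $z_h\le\delta+\delta\psi(z_h/\delta)$, we obtain

$$
LN\sum_lx_{lg}\le2JTN+\sum_{h\in H_g}\delta\,\psi(z_h/\delta).
$$

So $\xi_T$ exceeds the cost of outside purchases by at most $2kJT/L=1/J$. Since $\gamma\le T\delta=1/J$, the type earns at most $\sum_{g\in G_\sigma}\bar y[I_g]+3/J$. Summing over the types, the yield is at most

$$
k+3\le\alpha J/5<\alpha\,\mathrm{OPT}.
$$

For each fixed outcome of the procedure's random choices, then, the problem belongs to the class and the procedure fails with probability at least $9/10$. By averaging, some single problem of the class makes the randomized procedure fail with at least that probability. ∎

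## Appendix C. Proof of theorem 4

We adapt the proof of theorem 2. Now the role of each resource is also unknown: it may be an input, a substitute, or unused by division 1.

Division 1 has variables $\varphi,s_i,x_h\in[0,1]$, profit $\varphi$, the constraints (4.2), and the further constraint $\varphi\le\sum_hx_h$. It uses $s_i$ units of input $i$ and $Mx_h$ units of substitute $h$. Division 2 uses up to one unit of every resource and earns $1/m$ per unit.

In each session we rank at most $M+1$ resources and fix their roles. At the end we will add $M$ substitutes, so reports need only be correct for completions with that many further substitutes.

*At least $M+1$ unranked resources are priced.* Rank the cheapest of these as a substitute $h^*$. Let $M$ more of them follow as inputs.

In any plan, put $\theta:=\max\{0,\varphi-\sum_{h\preceq h^*}x_h\}$. Each of the $M$ new inputs is used at level at least $\theta$, at a total charge of at least $M\pi_{h^*}\theta$. So it costs no more to raise $x_{h^*}$ by $\theta$ and set the variables of all later resources to zero. The resulting plan is feasible.

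Thus, at these prices and for all budgets, the subproblem has the same value as its restriction to the resources up to $h^*$. Report for that restriction, with zero demands and multipliers on all later resources.

*At most $M$ unranked resources are priced.* Rank these as unused. All remaining unranked resources are budgeted. Rank the one with the smallest budget as an input $i^*$.

Solve the relaxation that keeps only the rows (4.2) of ranked inputs. Extend its solution by $s_i:=s_{i^*}$ for later inputs and $x_h:=s_{i^*}/M$ for later substitutes. This respects the budgets, costs nothing and satisfies all omitted rows.

The relaxed value is at least the true value for all budgets, and the two agree at the given budgets. So the multipliers of the relaxation, with zeros on later resources, satisfy (2.3). Report them with the relaxed value and demand.

Suppose the procedure ends after $r\le M/8-1$ sessions. Rank as an input the unranked resource of which division 1 receives the least, say $\theta$ units. Add $M$ substitutes, and declare the remaining resources unused. At most $(r+1)(M+1)\le m/8$ resources were ranked before this last declaration.

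At most $r$ substitutes precede the last input. So division 1 earns at most $\theta+r/M$, while division 2 earns at most $1-\frac78\theta$. The yield is below $5/4$.

On the other hand, division 1 earns 1 from its inputs and the last $M$ substitutes. This leaves at least $7/8$ for division 2. Hence $\mathrm{OPT}\ge15/8$, and the yield is below $\frac23\mathrm{OPT}$. ∎
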